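\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sys}{\mathcal{P}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\rmem}{\mathsf{rmem}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\ctrl}{\mathsf{ctrl}}
\newcommand{\cell}{\mathsf{cell}}

\title{The Worst-Case Memory of Pure Strategies in MDPs\\
with LTLf+ and PPLTL+ Objectives Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov decision processes (MDPs) with temporal objectives are solved by taking a product with an automaton, which then serves as the memory of the strategy. We study how much memory an objective really needs, that is, the least $k$ such that every finite MDP has an optimal pure strategy with $k$ memory states. For two-player games, the corresponding number is computable for every $\omega$-regular objective. We prove that for MDPs it is not, already for a single LTLf+ or PPLTL+ formula $\forall\exists\phi$. For state-labelled MDPs, it is undecidable whether $k$ memory states suffice, for every fixed $k\ge 10^8$. Moreover, no algorithm approximates the memory within a factor below $4/3$, whether the labels are on states, actions or transitions. In contrast, for state-labelled MDPs we determine the memory exactly, as a count of residual languages, for Boolean combinations of safety and guarantee objectives, and for $\forall\exists\phi$ when strategies may randomise.
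\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) is a standard language for specifying the goals of an agent in a stochastic environment~\cite{BK08}. The logics LTLf+ and PPLTL+~\cite{ADRV25} have the same expressive power, but are built from formulas on finite traces. They follow the hierarchy of Manna and Pnueli~\cite{MP90}: a finite-trace property is required to hold on all prefixes (safety), on some prefix (guarantee), on infinitely many prefixes (recurrence), or on almost all prefixes (persistence).

De Giacomo, Li, Schewe, Weinhuber and Yu~\cite{DLSWY25} solve MDPs with such objectives by composing B\"uchi automata that are \emph{good for MDPs} (GFM)~\cite{HPSSTW20}. They observe that this is simpler than the adversarial case. They also point out that a smaller automaton gives a smaller strategy, since the automaton is the memory of the strategy. Later work reduces these automata further~\cite{WDLST26}. This raises the question of where the reductions end. How much memory does a given objective need in MDPs, and which automata capture that amount?

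For two-player games, this question has been answered. The memory was first determined for Muller conditions~\cite{DJW97} and for safety objectives~\cite{CFH14}, and in the Muller case it equals the size of a minimal good-for-games Rabin automaton~\cite{CCL22}. Casares and Ohlmann~\cite{CO25} then characterised the memory of every $\omega$-regular objective by a class of automata. They showed that, given a deterministic parity automaton, it can be computed in NP. For MDPs, earlier work gives sufficient conditions for memoryless optimality~\cite{Gim07}, studies memory structures that do not depend on the arena~\cite{BORV23}, and trades memory for randomness~\cite{CdAH04}. We are not aware of an algorithm for the memory of a general objective in MDPs.

In this paper, we show that no such algorithm exists. For every fixed $k\geq 10^8$, it is undecidable whether a given formula $\forall\exists\phi$ admits optimal pure strategies with $k$ memory states in all finite state-labelled MDPs. The same holds for almost-sure satisfaction, and the memory cannot be approximated within any factor below $4/3$. Uncomputability and inapproximability persist when labels are on transitions, which is the convention of~\cite{CO25}. Hence no effective class of automata characterises the memory in MDPs, and in this respect MDPs are harder than games. We also identify two cases in which state-labelled MDPs have an exact answer. For Boolean combinations of safety and guarantee objectives, the memory is a count of residual languages. The same count is exact for recurrence objectives if strategies may randomise.

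The proof exploits two properties of chance. Like an adversary, chance can force a strategy to be ready for many situations. Unlike an adversary, it lets the strategy choose one path in each end-component and retry it until it succeeds. When end-components overlap in the MDP, the chosen paths compete for memory states. We turn this competition into a constraint problem whose worst case encodes the halting problem. Along the way we use linked lists of fresh names, an idea familiar from undecidability proofs for security protocols~\cite{DLMS04}, together with Reed--Solomon codes~\cite{RS60} and the Lov\'asz Local Lemma~\cite{AS16}.

\section{Preliminaries}

Let $\Sigma=2^{\mathsf{AP}}$ for a finite set $\mathsf{AP}$ of propositions. An \emph{objective} is an $\omega$-regular language $L\subseteq\Sigma^\omega$. For $u\in\Sigma^*$, the \emph{residual} $u^{-1}L$ is $\{w: uw\in L\}$. It is \emph{trivial} if it equals $\emptyset$ or $\Sigma^\omega$.

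\subsection{LTLf+ and PPLTL+}

A formula $\phi$ of LTLf or PPLTL defines a set of non-empty finite words. Both logics define exactly the star-free such sets, and the translations are effective~\cite{DV13,DDFR20}. Recall that star-free languages are closed under Boolean operations and concatenation, and include $B^*$ for every $B\subseteq\Sigma$.

An infinite word satisfies $\forall\phi$, $\exists\phi$, $\forall\exists\phi$ or $\exists\forall\phi$ if, respectively, all, some, infinitely many, or all but finitely many of its non-empty prefixes satisfy $\phi$. LTLf+ and PPLTL+ formulas are Boolean combinations of these four forms. We identify a formula with its language.

A \emph{recurrence} objective is one recognised by a deterministic B\"uchi automaton, such as $\forall\exists\phi$. An \emph{obligation} is an objective such that both it and its complement are recurrence objectives. Every Boolean combination of formulas $\forall\phi$ and $\exists\phi$ is an obligation~\cite{MP90}.

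\subsection{Markov Decision Processes}

An MDP $\M$ has a finite set $S$ of states, a finite non-empty set of actions at each state, rational transition probabilities, a rational initial distribution, and a labelling $\lab:S\to\Sigma$. A \emph{path} follows transitions of positive probability, and its \emph{trace} is the sequence of labels of its states. A strategy chooses actions depending on the history, possibly at random. The \emph{value} $\val(\M,L)$ is the supremum, over all strategies, of the probability that the trace is in $L$. A strategy is \emph{optimal} if it attains the value.

An \emph{end-component} is a non-empty set of states, each with a non-empty set of actions, that is closed under these actions and strongly connected through them. A maximal one is called an MEC. A path \emph{in} an MEC uses only its states and actions.

\begin{theorem}[\cite{dA97,BK08}]\label{thm:mdp}
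The following hold in every MDP.
\begin{enumerate}
\item Distinct MECs have no state in common. Under every strategy, almost every path has a suffix that is a path in an MEC.
\item For every set of states, some pure memoryless strategy maximises the probability of reaching it.
\item For every objective, the value is a computable rational number. It is attained by a pure strategy whose memory is a deterministic Rabin automaton for the objective.
\end{enumerate}
\end{theorem}

\subsection{Memory}

A \emph{pure strategy with $k$ memory states} consists of a set $Q$ of size $k$ and three functions:
\begin{itemize}
\item the first selects the initial memory state, given the initial state of $\M$;
\item the second selects an action, given a \emph{configuration} $(s,m)\in S\times Q$;
\item the third selects the next memory state, given the current one and the transition $(s,\text{action},s')$ just taken.
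\end{itemize}
As in~\cite{CO25}, the memory may thus be tailored to the arena. In a \emph{randomised} strategy, the three functions return distributions.

The \emph{memory} $\mem(L)$ is the least $k\ge1$ such that every MDP has an optimal pure strategy for $L$ with $k$ memory states. It is finite by Theorem~\ref{thm:mdp}. We define $\rmem(L)$ in the same way with randomised strategies, and $\mem_1(L)$ with pure strategies and only MDPs of value $1$. Both are at most $\mem(L)$.

Memory can be counted one state at a time. Suppose that a strategy reaches at most $k$ configurations $(s,m)$ for each $s\in S$. We can number these configurations from $1$ to $k$, separately for each $s$. Since updates see both $s$ and $s'$, this gives an equivalent strategy with $k$ memory states.

\section{Memory in the Classic Approach}

The product with a GFM B\"uchi automaton shows that $\mem(L)$ is at most the number of states of that automaton. These states serve two purposes. They record which residual remains to be satisfied, and they guide the strategy to accepting states again and again. The cost of the first purpose can be determined exactly. For a letter $a$, let $r_a(L)$ be the number of non-trivial residuals of the form $(ua)^{-1}L$. Put
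\[
r(L)=\max\{1,\ \max_{a\in\Sigma} r_a(L)\}.
\]
This number is computable, since equivalence of $\omega$-automata is decidable.

\begin{theorem}\label{thm:residual}
Every objective $L$ satisfies $\rmem(L)\geq r(L)$. If $L$ is a recurrence objective, then $\rmem(L)=r(L)$. If $L$ is an obligation, then also $\mem(L)=r(L)$.
\end{theorem}

The proof is in the appendix. For the lower bound, we offer one lottery for each residual, such that each residual strictly prefers its own. This differs from safety games, where only pairwise incomparable residuals must be told apart~\cite{CFH14}. For the upper bound, we play uniformly at random inside MECs, as in~\cite{CdAH04}.

The first case left open by Theorem~\ref{thm:residual} is a recurrence objective with pure strategies, which are the strategies that the product construction returns. We now show that this case cannot be solved, even when $r(L)\le 3$.

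\section{Counter Machines to $\forall\exists$ Objectives}

The reduction passes through a constraint problem, which we introduce first.

\subsection{Port Systems and Their Objectives}

A \emph{port system} $\Sys$ has a finite set of \emph{wires} and a finite set of \emph{kinds}. Each kind $g$ is black or white. It has a non-empty set $W_g$ of wires and a non-empty family of subsets of $W_g$, called its \emph{modes}. The \emph{width} of $\Sys$ is $p=\max_g|W_g|$.

A \emph{network} over $\Sys$ is a finite set of nodes, each with a kind, together with a set of links. A node $n$ of kind $g$ has one \emph{port} $(n,a)$ for each $a\in W_g$. A \emph{link} joins a port $(n,a)$ of a black node to a port $(n',a)$ of a white node with the same wire. Each port is in at most one link. A \emph{solution} assigns a mode $X_n$ to every node $n$ such that no link between $(n,a)$ and $(n',a)$ has $a\in X_n\cap X_{n'}$. We call $\Sys$ \emph{solvable} if every network over $\Sys$ has a solution.

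\begin{example}
Take a black kind and a white kind, both with wires $\{a,b,c,d\}$. The black modes are $\{a,b\}$ and $\{c,d\}$, and the white modes are $\{a,c\}$ and $\{b,d\}$. If the links of a network form a tree, it can be solved from the root down, since each node has to avoid only one wire. But a black and a white node that are linked along all four wires have no solution. So solvability depends on the cycles that networks can form.
\end{example}

Given $\Sys$ and an integer $N\geq1$, we construct an objective $L_{\Sys,N}$ as follows.
\begin{enumerate}
\item The alphabet consists of the wires, the kinds, a black \emph{hub letter} and a white \emph{hub letter}. Wires have no colour. We add unused wires until the number of letters is a power of two, so that the alphabet can be identified with some $2^{\mathsf{AP}}$. Let $G$ be the set of kinds, and let $F=\Sigma\setminus G$ be the set of \emph{filler} letters.
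\item For a kind $g$ with $W_g=\{a_1,\dots,a_t\}$ and a mode $X$ of $g$, let
\[
R_{g,X}= g\cdot\Bigl((F^*a_1^N)^{e_1}\cdots(F^*a_t^N)^{e_t}\Bigr)^{4},
\]
where $e_i=2$ if $a_i\in X$ and $e_i=1$ otherwise. Let $R$ be the union of all $R_{g,X}$.
\item A word is \emph{mixed} if it contains both a black and a white letter. The objective $L_{\Sys,N}$ consists of the infinite words that are not mixed and have infinitely many positions at which a factor in $R$ starts.
\end{enumerate}

We call the four repetitions in $R_{g,X}$ \emph{rounds}, and the displayed factors $a_i^N$ \emph{blocks}. A word of $R_{g,X}$ has eight blocks for each wire in $X$, and four for each other wire of $g$. Its first letter is its only letter from $G$.

\begin{proposition}\label{prop:formula}
From $\Sys$ and $N$ one can compute an LTLf formula, and also a PPLTL formula, $\phi$ with $L_{\Sys,N}=\forall\exists\phi$. Moreover, $r(L_{\Sys,N})\le3$.
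\end{proposition}
\begin{proof}
Let $\phi$ define the non-mixed words of $\Sigma^*RF^*G$. This language is star-free. An infinite word has infinitely many prefixes in it exactly when it belongs to $L_{\Sys,N}$. The residual after a word $u$ depends only on the set of colours in $u$, and it is empty if $u$ is mixed.
\end{proof}

\subsection{From a Network to an MDP}

\begin{theorem}\label{thm:lower}
If $\Sys$ is not solvable, then $\mem_1(L_{\Sys,N})\geq16N$.
\end{theorem}
\begin{proof}
Take a network without a solution. We build an MDP with the following states.
\begin{itemize}
\item Each node $n$ has a state $g_n$, labelled by its kind, and a state $h_n$, labelled by the hub letter of its colour.
\item Each port $(n,a)$ has a state labelled $a$. Two linked ports share their state.
\item There is a single initial state, labelled by some wire.
\end{itemize}
The initial state has one action, which moves to a uniformly chosen $g_n$. All other actions are deterministic. They move between $g_n$ and $h_n$ in both directions, between $h_n$ and the port states of $n$ in both directions, and from each port state to itself. The value is $1$, because from $g_n$ one can produce a word of $R$ and return to $g_n$ using only states of $n$.

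Fix an optimal pure strategy with $k$ memory states. After the move to $g_n$, the path is determined, so its trace is in $L_{\Sys,N}$. As the trace is not mixed, the path never enters a hub of the other colour. It therefore stays among $g_n$, $h_n$ and the port states of $n$. Its configurations eventually run through a simple cycle $C_n$.

Some factor in $R$ starts on $C_n$. It belongs to $R_{g,X_n}$, where $g$ is the kind of $n$ and $X_n$ is a mode of $g$. This factor has only one letter from $G$, so it does not return to its first configuration. Its configurations are thus pairwise distinct. For each $a\in X_n$, the cycle $C_n$ hence has at least $8N$ configurations at the state of the port $(n,a)$.

The modes $X_n$ do not form a solution. So there are linked ports $(n,a)$ and $(n',a)$ with $a\in X_n\cap X_{n'}$. If $C_n$ and $C_{n'}$ had a common configuration, they would be equal. This is impossible, since $C_n$ visits $g_n$ and $C_{n'}$ does not. The shared port state therefore carries at least $16N$ configurations, and $k\geq16N$.
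\end{proof}

\subsection{From Solutions to a Strategy}

The converse must handle every MDP, including those that look nothing like a network. The rounds make this possible. We show that a path which visits one state in many rounds can be changed to any mode.

\begin{theorem}\label{thm:upper}
If $\Sys$ is solvable and has width $p$, then $\mem(L_{\Sys,N})\leq12N+16p+4$.
\end{theorem}
\begin{proof}
Let $\M$ be an MDP. Let $\M'$ be its product with the four-state automaton that records the set of colours seen so far, including that of the current state. This set is constant on each MEC of $\M'$.

Call an MEC \emph{good} if this set has exactly one colour and the MEC contains a path with trace in $R$. By Theorem~\ref{thm:mdp}, the value is at most the maximal probability of reaching a good MEC. Inside a good MEC we identify states with states of $\M$. Each state of $\M$ then lies in at most one good MEC of each colour.

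\paragraph{Flexible MECs.}
In each good MEC $E$, fix a path $\pi_E$ with trace in some $R_{g,X}$, and fix its division into rounds and blocks. The kind $g$ has the colour of $E$. Call $E$ \emph{flexible} if some state occurs in a block of round $i$ and in a block of round $j$, where $j\geq i+2$.

Suppose that $E$ is flexible. The part of $\pi_E$ between these two occurrences is a closed path $Z$ whose labels are all in $F$. It contains all blocks of round $i+1$. For each $a\in W_g$, choose one of these blocks with trace $a^N$ and call it $B_{E,a}$. For every mode $X'$ of $g$, we now obtain a path in $E$ with trace in $R_{g,X'}$: follow $\pi_E$ to $Z$, and go around $Z$ as often as needed. We use copies of the $B_{E,a}$ as its blocks and regard everything between them as filler.

\paragraph{The network.}
Form a network with one node for each flexible good MEC $E$, of the kind $g$ chosen for $E$. Say that the port $(E,a)$ is \emph{anchored} at a state $s$ if $s$ occurs more than $N/2$ times in $B_{E,a}$. A port has at most one anchor. An anchor $s$ determines the wire $a=\lab(s)$, so it is the anchor of at most one port of each colour. We link two ports when they have the same anchor.

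This network has a solution $(X_E)$. For each flexible $E$, replace $\pi_E$ by the path constructed above for the mode $X_E$.

Next, in every good MEC, shorten each filler segment of $\pi_E$. That is, replace it by a shortest sequence of filler-labelled states that joins the same two neighbours along a path in $E$. No state occurs twice in such a segment, and there are at most $8p$ segments. So each state occurs at most $8p$ times in $\pi_E$ outside blocks. This includes the first state of $\pi_E$, which occurs only once.

\paragraph{Counting visits.}
Fix a state $s$ and put $a=\lab(s)$. Only blocks with trace $a^N$ can contain $s$, so $s$ occurs at most $8N$ times in the blocks of $\pi_E$. It occurs there at most $4N$ times in each of the following cases.
\begin{itemize}
\item $E$ is not flexible. Then $s$ occurs in blocks of at most two rounds, and each round has at most two such blocks.
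\item $E$ is flexible and $a\notin X_E$. Then there are at most four such blocks.
\item $E$ is flexible, $a\in X_E$, and $(E,a)$ is not anchored at $s$. Then each of the eight blocks contains $s$ at most $N/2$ times.
\end{itemize}
If $s$ lay in two good MECs that both avoid these cases, their ports for $a$ would be linked and $a$ would be in both modes. The solution excludes this. So $s$ occurs at most $8N+4N+16p$ times in all the paths $\pi_E$ together.

\paragraph{The strategy.}
Use a pure memoryless strategy of $\M'$ that maximises the probability of reaching a good MEC. Inside a good MEC $E$, the memory is either \emph{idle} or a position of $\pi_E$.

When idle, play an action of $E$ that has a positive probability of decreasing the distance in $E$ to the first state of $\pi_E$. On reaching that state, follow $\pi_E$ and record the current position. Become idle when chance leaves $\pi_E$ or when $\pi_E$ ends.

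From every configuration in $E$, a complete traversal of $\pi_E$ follows within a bounded number of steps with positive probability. Hence $\pi_E$ is traversed infinitely often almost surely. The play stays in $E$, so its trace is not mixed, and the strategy is optimal. At a state $s$, it has one configuration for each of the four colour sets and one for each occurrence of $s$ in a path $\pi_E$. This gives at most $12N+16p+4$ configurations.
\end{proof}

\subsection{From a Counter Machine to a Port System}

A two-counter machine starts at instruction $1$ with both counters zero. An instruction increments a counter and jumps, or tests a counter for zero and decrements it if it is positive, or halts. The halting problem for these machines is complete for the recursively enumerable sets~\cite{Min67}.

We first simulate the machine with nodes that pass messages over channels. We then implement each channel by many wires.

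\paragraph{Rules.}
There is a message type $\ctrl_\ell$ for each instruction $\ell$, and one further type $\cell$. A message carries a \emph{value} in $\{0,1,2,3\}^2$. A counter is stored as a linked list of cells, and a $\ctrl$ message holds the heads of the two lists.

Each black kind is a rule. For instructions on the first counter, the rules are as follows.
\[
\begin{array}{lrcl}
\text{start} & &\to& \ctrl_1(0,0)\\
\text{increment} & \ctrl_\ell(x,y)&\to&\ctrl_{\ell'}(z,y),\ \cell(z,x)\quad\text{for some }z\neq0\\
\text{zero} & \ctrl_\ell(0,y)&\to&\ctrl_{\ell'}(0,y)\\
\text{decrement} & \ctrl_\ell(z,y),\ \cell(z,x)&\to&\ctrl_{\ell''}(x,y)\\
\text{halt} & \ctrl_\ell(x,y)&\to&\text{no permitted output}
\end{array}
\]
Here $\ell'$ and $\ell''$ are the jump targets of $\ell$. A test instruction gives both a zero rule and a decrement rule. For the second counter, exchange the two components of $\ctrl$. For each message type $\tau$ there is a white kind, the \emph{relay} $\tau(x,y)\to\tau(x,y)$.

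Each type $\tau$ has two \emph{channels}. Black kinds write on $\tau^+$ and read from $\tau^-$, while relays read from $\tau^+$ and write on $\tau^-$. Thus each kind has at most three input and output channels in total, all distinct.

A \emph{wiring} is a finite set of nodes with kinds, in which some outputs are connected, one-to-one, to inputs for the same channel. A \emph{response} puts a value, or nothing, on each output. It must satisfy the following condition: whenever all inputs of a node receive values that match the left side of its rule, its outputs carry a permitted right side.

\begin{proposition}\label{prop:response}
If the machine does not halt, then every wiring has a response.
\end{proposition}
\begin{proof}
We first run the wiring with \emph{names} in place of $1,2,3$. As long as possible, fire a non-halt node that has not yet fired and whose inputs match its rule. An increment node uses itself as the name $z$.

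Put $h(0)=0$, and put $h(z)=h(x)+1$ when the node $z$ outputs $\cell(z,x)$. Every $\cell$ message with first component $z$ is a copy of that output. By induction on the firing order, every message $\ctrl_\ell(x,y)$ describes a reachable configuration $(\ell,h(x),h(y))$ of the machine. So no halt node receives a message.

Now consider an unfired decrement node that has received both inputs. It has received a list head $z$ and a message $\cell(z',x)$ with $z\neq z'$. If $z\neq0$, draw an edge from $z'$ to $z$. The cell written by $z'$ reaches at most one decrement node, so every name has out-degree at most one. Each subgraph thus has no more edges than vertices, and so has a vertex of degree at most two. As there are no loops, we can assign numbers in $\{1,2,3\}$ to the names so that adjacent names get different numbers.

Replace each name by its number. The fired nodes still obey their rules. Every other node lacks an input, or is a zero node with a non-zero head, or is a decrement node that sees two different numbers. Hence we have a response.
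\end{proof}

\paragraph{Wires.}
A network may link the wires of one channel to many different nodes. We use a code to make this harmless. Let $d=80$ and let $q=641$, which is prime. Identify the $16$ values with distinct elements of the field $\mathbb F_q$. A set of points in $\mathbb F_q^2$ \emph{shows} the value $v$ if it contains the graph of a polynomial of degree at most $d$ whose coefficient of degree $d$ is $v$. The port system of the machine is defined as follows.
\begin{enumerate}
\item The wires are the pairs $(c,\xi)$ of a channel $c$ and a point $\xi\in\mathbb F_q^2$. The set $W_g$ consists of all wires of the channels of $g$.
\item For $X\subseteq W_g$, put $O_c=\{\xi:(c,\xi)\in X\}$ for each output channel $c$, and $I_c=\{\xi:(c,\xi)\notin X\}$ for each input channel $c$.
\item The set $X$ is a mode if the following holds. For every tuple of values that is shown by the sets $I_c$ and matches the left side of the rule, the sets $O_c$ show a permitted right side.
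\end{enumerate}
The set $W_g$ itself is always a mode, and the width is at most $3q^2=1\,232\,643$. A link always joins an output to an input. Its constraint says that the point belongs to the receiver's $I_c$ whenever it belongs to the sender's $O_c$.

We use the symmetric Local Lemma~\cite{AS16}. Suppose that finitely many events each have probability at most $\rho$, and that each is mutually independent of all but at most $D$ of the others. If $e\rho(D+1)\le1$, then with positive probability none of them occurs.

\begin{theorem}\label{thm:machine}
The port system of a machine is solvable if and only if the machine does not halt.
\end{theorem}
\begin{proof}
\emph{Suppose that the machine halts.} Take a start node and one black node for each executed instruction, with the rule that applies. Connect consecutive nodes through $\ctrl$ relays. Connect each decrement, through a $\cell$ relay, to the latest earlier increment of the same counter that has not yet been matched. Along each connection, link all $q^2$ wires.

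Assume that this network has a solution. Then a value shown by an output is also shown by the connected input, and is passed on by a relay. By induction along the run, each counter of current height $h$ has numbers $z_0=0,z_1,\dots,z_h$ with two properties:
\begin{itemize}
\item the $\cell$ output of its $j$-th unmatched increment shows $(z_j,z_{j-1})$;
\item the current $\ctrl$ output shows the pair formed by the last numbers of the two counters.
\end{itemize}
Indeed, these values match the left side of the next rule, and a permitted right side restores both properties. At the end, the input of the halt node shows a value. No mode allows this, so there is no solution.

\medskip
\emph{Suppose that the machine does not halt}, and take any network. Connect an output to an input if more than $q^2/2$ links join them. This defines a wiring, which has a response by Proposition~\ref{prop:response}.

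For each output $o$ that carries a value $v$, independently choose a uniformly random polynomial $f_o$ of degree at most $d$ whose coefficient of degree $d$ is $v$. The values of $f_o$ at any $d$ distinct arguments are independent and uniform. Let the set $O_c$ of this output be the graph of $f_o$. For an output that carries nothing, let $O_c=\emptyset$. For an input, let $I_c$ consist of the points whose port is linked to an output that has this point in its $O_c$. Then all link constraints hold.

Call an input \emph{confused} if its set $I_c$ contains the graph of a polynomial of degree at most $d$ other than the polynomial of the connected output, if there is one. If no input is confused, each input shows at most the value that it receives in the response. Then every node has a mode, and we have a solution.

Fix an input. For each output $o$ that carries a value, let $U_o\subseteq\mathbb F_q^2$ be the set of points whose ports link $o$ to this input. These sets are disjoint. Suppose that a polynomial $f$ confuses the input. Its $q$ points all lie in $\bigcup_o U_o$. Let $n_o$ be the number of them in $U_o$, and note that $f_o$ passes through these $n_o$ points. There are two cases.

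\emph{Case 1: $n_o<q-d$ for all $o$.} Then $\sum_o\min(d,n_o)\geq2d$. This is clear if at least two of the $n_o$ are at least $d$, or if none is. If exactly one is, the others sum to more than $d$. So a fixed $f$ arises in this case with probability at most $q^{-2d}$. There are $q^{d+1}$ polynomials, so this case has probability at most $q^{1-d}\le(2/3)^d$.

\emph{Case 2: $n_o\geq q-d$ for some $o$.} Since $q-d>d$, we have $f=f_o$. So $o$ is not the connected output, and $\theta_o=|U_o|/q^2$ is at most $1/2$. Let $Y$ be the number of points of $f_o$ in $U_o$. By $d$-wise independence,
\[
\mathbb E\bigl[Y(Y-1)\cdots(Y-d+1)\bigr]\le(\theta_o q)^d .
\]
Markov's inequality and $q\ge8d$ give
\[
\Pr[Y\geq q-d]\le\Bigl(\frac{\theta_o q}{q-2d}\Bigr)^d\le\Bigl(\frac{4\theta_o}{3}\Bigr)^d .
\]
Since $\sum_o\theta_o\le1$, the sum of these bounds over all $o$ with $\theta_o\le 1/2$ is at most $\frac43(2/3)^{d-1}=2(2/3)^d$.

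Hence each input is confused with probability at most $\rho=3(2/3)^{80}<2.5\cdot10^{-14}$. This event is determined by at most $q^2$ of the polynomials, and each polynomial affects at most $q^2$ inputs. So we may take $D=q^4<1.7\cdot10^{11}$, and $e\rho(D+1)<1$. By the Local Lemma, some choice of polynomials confuses no input.
\end{proof}

\subsection{Uncomputability of the Memory}

We can now combine the constructions.

\begin{theorem}\label{thm:main}
Consider objectives $\forall\exists\phi$, where $\phi$ is given in LTLf or in PPLTL, and state-labelled MDPs.
\begin{enumerate}
\item For every fixed $k\geq10^8$, the problem of whether $\mem(\forall\exists\phi)\le k$ is complete for the co-recursively enumerable sets. In particular, it is undecidable.
\item For every constant $c<4/3$, no algorithm always returns a number between $\mem(\forall\exists\phi)$ and $c\cdot\mem(\forall\exists\phi)$.
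\end{enumerate}
Both statements also hold for $\mem_1$.
\end{theorem}
\begin{proof}
Given a machine, compute its port system $\Sys$ and a formula for $L=L_{\Sys,N}$ by Proposition~\ref{prop:formula}. Let $b=16\cdot3q^2+4=19\,722\,292$. By Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:machine},
\[
\begin{array}{ll}
16N\le\mem_1(L)\le\mem(L)&\text{if the machine halts,}\\[2pt]
\mem_1(L)\le\mem(L)\le12N+b&\text{otherwise.}
\end{array}
\]
For the first statement, take $N=\lfloor k/16\rfloor+1$. Then $16N>k$ and $12N+b\le\frac34k+12+b\le k$, which proves hardness. For membership, enumerate all MDPs. For each one, compute the value, and compute the satisfaction probability of each of its finitely many pure strategies with $k$ memory states. This search finds a counterexample whenever there is one.

For the second statement, choose $N$ with $c(12N+b)<16N$. An approximation would then decide halting.
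\end{proof}

For a single given MDP, the least memory of an optimal pure strategy is computable by exhaustive search. So Theorem~\ref{thm:main} implies that the size of the smallest MDP that needs the full memory of an objective has no computable bound.

It also rules out an analogue of the characterisation in~\cite{CO25}. Take any recursively enumerable class of certificates for statements $\mem(L)\le k$, for example automata with a decidable structural property. If the class is sound, then for each $k\ge10^8$ it misses a true statement. In particular, no effective translation into GFM automata yields a tight bound on the memory for all objectives.

Finally, uncomputability does not depend on where the labels are placed. The proof is in the appendix.

\begin{theorem}\label{thm:edges}
Suppose that MDPs carry their labels on transitions, or on state-action pairs. Then $\mem$ and $\mem_1$ are uncomputable for objectives $\forall\exists\phi$, and the second statement of Theorem~\ref{thm:main} holds for both.
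\end{theorem}

\section{Conclusion}

We studied the memory that a temporal objective needs over all finite MDPs. With state labels, it is a count of residuals for obligations, and for recurrence objectives under randomised strategies. For pure strategies and a single formula $\forall\exists\phi$, it is uncomputable, although the corresponding quantity for games is computable. For our hard objectives, three memory states suffice with randomisation, so the uncomputable quantity is the cost of avoiding randomness.

Several cases remain open. We did not optimise the constant $10^8$, and we do not know the least $k$ for which the problem is undecidable. We also do not know whether the memory is computable for persistence objectives, for randomised strategies beyond recurrence, or for deterministic planning domains.

\appendix
\section*{Appendices}

\subsection*{Proof for Theorem~\ref{thm:residual}}

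\begin{proof}
\emph{Lower bound.} Let $K_i=(u_ia)^{-1}L$, for $1\le i\le r$, be distinct non-trivial residuals, with $r\geq2$. Every non-empty $\omega$-regular language contains an ultimately periodic word. So there is a finite set $T$ of such words on which the indicator vectors $\chi_i\in\{0,1\}^T$ of the $K_i$ are distinct and non-constant.

Subtract from $\chi_i$ its mean, and write the result as $\lambda_iy_i$ with $\lambda_i>0$ and $y_i$ a unit vector. The positive entries of $y_i$ are those in $K_i$, so the $y_i$ are distinct. For small $\varepsilon>0$, the formula $\mu_j(w)=1/|T|+\varepsilon y_j(w)$ defines a positive distribution on $T$, and
\[
\mu_j(K_i)=\frac{|K_i\cap T|}{|T|}+\varepsilon\lambda_i\langle y_i,y_j\rangle .
\]
For each $i$, this is maximal only at $j=i$. That remains true after a small perturbation that makes the $\mu_j$ rational.

Build an MDP with a state $s$ labelled $a$. It starts, uniformly at random, on one of $r$ deterministic paths that produce $u_i$ and then enter $s$. If $u_i$ is empty, that path starts at $s$. At $s$, action $j$ moves with probability $\mu_j(w)$ to a deterministic lasso with trace $w$. After the $i$-th path, an optimal strategy must play action $i$ with probability $1$. So different paths must lead to different memory states at $s$, even for randomised strategies.

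\medskip
\emph{Upper bounds.} Let $\mathcal D$ be a deterministic B\"uchi automaton for $L$. Given $\M$, let $\M'$ be the product whose states $(s,K)$ record the residual $K$ after the trace so far, including $\lab(s)$. A path from $(s,K)$ is \emph{winning} if the labels after its first state form a word of $K$. Call an MEC of $\M'$ \emph{winning} if it contains a winning infinite path. By Theorem~\ref{thm:mdp}, the value is at most the maximal probability of reaching a winning MEC.

We claim that playing all actions of a winning MEC $E$ uniformly at random wins almost surely. Take the product of the resulting Markov chain with $\mathcal D$, restricted to those states in which the language of the state of $\mathcal D$ is the recorded residual. Let $B$ be a bottom strongly connected component of this product. As $E$ is strongly connected, $B$ projects onto all of $E$. A winning path in $E$ therefore lifts to a path in $B$. The run of $\mathcal D$ along it is accepting, so $B$ contains an accepting state. This proves the claim.

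Maximising the probability of reaching a winning MEC, and then playing uniformly in it, is thus optimal. This strategy is memoryless on $\M'$. Once the residual is trivial, the outcome is decided and any memory state will do. At a state $s$ there are at most $r_{\lab(s)}(L)$ other configurations. Hence $\rmem(L)\le r(L)$.

If $L$ is an obligation, the claim also applies to its complement, which has the same product $\M'$. Uniform play cannot win almost surely for both. So every infinite path in a winning MEC is winning. We may then play any fixed action of the MEC at each state, which gives $\mem(L)\le r(L)$.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:edges}}

\begin{proof}
Let $L=L_{\Sys,N}$ be over $\Sigma$. A word $(a_0,b_0)(a_1,b_1)\cdots$ over $\Sigma\times\Sigma$ has a \emph{break} if $b_i\neq a_{i+1}$ for some $i$. Let $\hat L$ consist of the words that have a break or satisfy $a_0a_1\cdots\in L$. Then $\hat L=\forall\exists\hat\phi$, where $\hat\phi$ says that the prefix has a break or that its first components satisfy the formula of Proposition~\ref{prop:formula}. This property is star-free. Labels on state-action pairs are a special case of labels on transitions. So we prove the lower bound for the former and the upper bound for the latter.

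\medskip
\emph{Suppose that $\Sys$ is not solvable.} Take the MDP from Theorem~\ref{thm:lower}. On each branch of its initial action, insert a fresh state with the same label as the initial state. Now label each move from $s$ to $s'$ by $(\lab(s),\lab(s'))$. This label depends only on the state and the action, and no trace has a break. The proof of Theorem~\ref{thm:lower} applies unchanged and gives $\mem_1(\hat L)\geq16N$.

\medskip
\emph{Suppose that $\Sys$ is solvable}, and let $\M$ have labels on transitions. Take its product with a deterministic automaton that has the following $4|\Sigma|+2$ states:
\begin{itemize}
\item an initial state;
\item a sink $\top$, entered at the first break;
\item states $(C,b)$, where $C$ is the set of colours seen so far in either component, and $b$ is the second component of the last letter.
\end{itemize}
Regard $b$ as the label of a product state $(s,C,b)$, and define good MECs as in Theorem~\ref{thm:upper}. Call a good MEC \emph{needed} if no strategy reaches $\top$ from it almost surely. Almost every path with trace in $\hat L$ reaches $\top$ or a good MEC. So the value is at most the maximal probability of reaching $\top$ or a needed MEC.

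Suppose that $(s,C,b)$ and $(s,C',b')$ both lie in needed MECs, with $b\neq b'$. Take an action of the second MEC at $(s,C',b')$. It never causes a break there, so all its transitions have first component $b'$. Played from $(s,C,b)$, it then leads to $\top$ with certainty. This contradicts that the first MEC is needed.

Hence each state of $\M$ has at most one label across all needed MECs, and it lies in at most one needed MEC of each colour. These are the only facts about $\M$ that the proof of Theorem~\ref{thm:upper} uses to build the network and count visits. We apply that proof to the needed MECs, and otherwise maximise the probability of reaching them or $\top$. This gives
\[
\mem(\hat L)\le12N+16p+4|\Sigma|+2 .
\]

\medskip
The alphabet does not depend on $N$. Given a machine and a constant $1\le c<4/3$, we can therefore compute an $N$ with $c(12N+16p+4|\Sigma|+2)<16N$. By Theorem~\ref{thm:machine}, computing $\mem(\hat L)$ or $\mem_1(\hat L)$ within the factor $c$ would decide whether the machine halts.
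\end{proof}

\end{document}
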